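# One List of Inputs Overwhelms Every Transformer of a Given Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string $s$ overwhelms a transformer if the output on $s+t+q$ is the same for every string $t$ of length $n_{free}$. We show that overwhelming strings can be chosen before the weights are. Fix a causal RoPE architecture of any depth, with analytic activations, $P$ parameters and a bound on the weights. For every $J$ and $n_{free}$ there are $J$ strings of length $O(n_{free})$ such that every setting of the weights is overwhelmed by all but at most $P$ of them. No margin is assumed: the model computes with real numbers, and its logits may be arbitrarily close or tied. Both the count $P$ and the linear length are optimal. The proof expands each logit difference in iterated sums, removes the terms that oscillate with position, and applies a hitting-set argument to what remains.

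## 1 Introduction

A long context can make a transformer ignore part of its input. Stambler, Nezhadi and Coudron [1] call this *overwhelming*. They give algorithms that take a trained one-layer model and a string, and try to certify that the string overwhelms the model.

**Definition 1.1 (Overwhelm, Resist).** Fix a vocabulary $\Sigma$, a query token $q$ and an integer $k=n_{free}\ge1$. A string $s$ *overwhelms* a model if the greedy output on $s+t+q$ is the same for all $t\in\Sigma^k$. Otherwise the model *resists* $s$.

As in the designed space of [1], the free string has length exactly $k$. Ties are broken by a fixed order on $\Sigma$.

In [1] the weights come first and the string second. We reverse the order:

*If a list of strings is published in advance, how many of them can one model be tuned to resist?*

Attention dilution does not settle this. It shows that the free tokens move the logits only a little, but a designer who knows the list can make the top logits closer still. One two-head model already resists every repeated-token string, whatever its length, once $k$ is large (Proposition 5.3). For a suitable list, however, each resisted string costs a parameter.

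**Theorem 1.2 (Formally restated in Theorem 4.1 and Corollary 4.2).** *Fix a smooth RoPE architecture with $P$ parameters, a weight bound and an integer $J$. For every $n_{free}$ there are $J$ strings of length $O(n_{free})$ such that no setting of the weights resists more than $P$ of them.*

**Theorem 1.3 (Formally restated in Section 5).** *The count $P$ and the linear length cannot be improved in general. The weight bound cannot be dropped, and strings of bounded period or uniformly random strings do not suffice.*

Taking $J=P+1$ gives a list that contains an overwhelming string for every model in the class. Taking $J\ge P/\delta$ gives a distribution on strings that overwhelms each model with probability at least $1-\delta$, without access to that model.

Taking $n_{free}=1$ gives an expressivity bound at infinite precision. For each architecture and weight bound, there is a length by which every model has failed to output the second-to-last token of some input.

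The theorem has two limitations. Its constant is not explicit. Also, our strings begin with a long run of one token. That token can be the BOS token, but for models with several layers we do not cover a format that demands exactly one BOS.

Section 2 describes the model, and Section 3 gives the analytic tools. Section 4 constructs the strings, and Section 5 proves optimality. Longer proofs are in the appendices.

#### Related Work

Hahn [2] and Barbero et al. [3] bound the influence of individual tokens in a long context. The asymptotic theorem of [1] shows that a repeated token overwhelms a one-layer model without RoPE, given a positive margin. Pasten et al. [4] obtain overwhelming at any depth along sequences that the model predicts with a constant margin. Kövér et al. [5] find inputs of sensitivity zero for almost every encoder. These results leave out vanishing margins or exceptional weights.

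Those cases matter. With other positional encodings, transformers can compute parity [6, 7], and no string overwhelms such a model. The margin-free lower bounds in [7, 8] concern one layer.

Lee [9] replaces a long input by a short one simultaneously for all bounded RoPE decoders of a given architecture. That work also uses Diophantine conditions and strings defined by rotary phases. Its errors are additive, whereas we need an error that is small relative to a logit difference of unknown size.

Our hitting lemma is an analytic counterpart of the hitting sets of Heintz and Schnorr [10] and the robust hitting sets of Forbes and Shpilka [11]. Its dimension count is in the spirit of Sontag [12], and its use of finitely many Taylor coefficients follows Denef and van den Dries [13]. Iterated sums are a standard tool for sequences [14].

## 2 Model

**Definition 2.1 (Smooth Architecture).** Let $R(\phi)$ rotate $d$ coordinate planes by the angles $\phi_1,\dots,\phi_d$ and fix any other coordinates. Fix frequencies $\theta\in\mathbb R^d$. Position $j$ starts with the state $h_j=\mathrm{Emb}(x_j)$. In each of finitely many layers, each head computes

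$$
\frac{\sum_{i\le j}e_{ji}V(h_i)}{\sum_{i\le j}e_{ji}},
\qquad e_{ji}=\exp\langle R(j\theta)Q(h_j),\,R(i\theta)K(h_i)\rangle .
$$

The new state is a function $F$ of $h_j$ and the head outputs at position $j$. The logits are a function $U$ of the last position's final state. The maps may differ between heads and layers. Each of $\mathrm{Emb},Q,K,V,F,U$ is real analytic, jointly in its real arguments and the weights $\omega\in\mathbb R^P$.

This covers residual connections, GELU and SwiGLU blocks, and layer normalization with a positive stabilizing constant. The weights range over $\Omega=[-B,B]^P$.

We assume that there are $c,\gamma>0$ such that

$$
|e^{\mathrm i\nu\cdot\theta}-1|\ge c\|\nu\|^{-\gamma}
\quad\text{for all }\nu\in\mathbb Z^d\text{ with }e^{\mathrm i\nu\cdot\theta}\ne1. \tag{1}
$$

This is vacuous for $\theta=0$, the case without positional encoding. It holds for the standard frequencies $\theta_j=b^{-j/d}$, $0\le j<d$, with any integer base $b\ge2$ [9, Corollary 4].

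**Definition 2.2 (Probe).** A *probe* $g(x;\omega)$ is a scalar output of a smooth architecture on the input $x+q'$, where $q'$ is a fixed nonempty string.

The main example is the difference of two logits on $x+q$.

Let $T$ be the closure of $\mathbb Z\theta$ in $(\mathbb R/2\pi\mathbb Z)^d$, with Haar probability measure $\mu$. We call its elements *phases*. Identify $T$ with the product of a finite group and its identity component $T^\circ=(\mathbb R/2\pi\mathbb Z)^{d'}$. Write $T_\rho$ and $T^\circ_\rho$ for the complex neighborhoods in which each angle has imaginary part of size less than $\rho$. We use the following classical fact.

**Lemma 2.3 (Orbit Sums).** *For $0<\rho'<\rho$ there is a bounded linear operator $\mathcal B$, from bounded holomorphic functions on $T_\rho$ to those on $T_{\rho'}$, such that for all integers $a\le b$,*

$$
\sum_{j=a}^{b-1}f(j\theta)=(b-a)\int f\,d\mu+\mathcal Bf(b\theta)-\mathcal Bf(a\theta).
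$$

## 3 Relative Deviation and a Hitting Lemma

The criterion of [1] compares the worst-case deviation of the whole logit vector with the top margin. Near a tie, different logit differences can have very different scales. We therefore compare the deviation of each probe with its own size.

**Definition 3.1 (Relative Deviation).** A probe $g$ has *relative deviation at most $\eta$* at $(s,\omega)$ if

$$
\max_{t,t'\in\Sigma^k}|g(s+t;\omega)-g(s+t';\omega)|\le\eta\min_{t\in\Sigma^k}|g(s+t;\omega)|.
$$

For $\eta<1$, the probe is then positive for all $t$, negative for all $t$, or zero for all $t$.

For an open set $W$ in a complex Euclidean space, let $\mathcal H(W)$ be the Banach space of bounded holomorphic functions on $W$, with the supremum norm. All boxes below are compact and real, with nonempty interior.

The first lemma converts an absolute error bound on complex weights into a relative bound at each real weight.

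**Lemma 3.2 (Domination).**

*(a) Let $\mathcal F\subset\mathcal H(W)$ be nonempty and let $\Omega'\subset W$ be compact. There are $f_1,\dots,f_l\in\mathcal F$ and $C$ such that*

$$
|f(p)|\le C\|f\|\max_i|f_i(p)|
$$

*for all $p\in\Omega'$ and all $f$ in the closed linear span of $\mathcal F$.*

*(b) Let $\Phi$ be bounded and holomorphic on $\mathcal D\times W$, where $\mathcal D$ is open, connected and contains a box $Y$. The closed span of $\{\Phi(y;\cdot):y\in Y\}$ contains $\partial_y^\alpha\Phi(y;\cdot)$ for all $\alpha$ and all $y\in\mathcal D$.*

The second lemma is the source of the count $P$. Write $\|\cdot\|_Y$ for the supremum over $Y$.

**Lemma 3.3 (Hitting).** *Let $Y$ be a box in an open polydisc $\Delta\subset\mathbb C^a$ centered at $0$. Let $W$ be a complex neighborhood of $\Omega$. Take finitely many functions $\Gamma_g(y;\omega,u)$, bounded and holomorphic on $\Delta\times W\times\{|u|<1\}$.*

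*For almost every $(y_1,\dots,y_J)\in Y^J$ there is $c>0$ with the following property. For every $\omega\in\Omega$ and $0<u\le c$, all but at most $P$ indices $j$ satisfy*

$$
|\Gamma_g(y_j;\omega,u)|\ge c\,\|\Gamma_g(\cdot;\omega,u)\|_Y\quad\text{for all }g.
$$

Both lemmas are proved in Appendix B.

## 4 Designed Inputs and Proving Overwhelming

**Theorem 4.1 (Universal List).** *Fix finitely many probes with a common vocabulary, common frequencies satisfying (1), and common weights $\omega\in\Omega$. Fix $J\ge1$ and $0<\eta<1$.*

*There is a constant $C$ such that, for every $k\ge1$, there are strings $s_1,\dots,s_J$ of length at most $Ck$ with the following property. For every $\omega\in\Omega$, for all but at most $P$ indices $j$, every probe has relative deviation at most $\eta$ at $(s_j,\omega)$.*

The number of exceptions does not depend on the number of probes. This gives the following consequences, proved in Appendix C.4.

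**Corollary 4.2.** *Fix a smooth architecture, $B$, $J$ and a number $H$ of generation steps. For every $k$ there are $J$ strings of length $O(k)$ with the following property. For every $\omega\in\Omega$, all but at most $P$ of the strings make the first $H$ greedy tokens independent of $t\in\Sigma^k$.*

*The same holds for the ReLU model of [1] and for a stack of two of its blocks. For one-layer models, the strings may also be required to start with any given prefix, such as a BOS token.*

### 4.1 Construction of the Strings

Fix any token $r$. A *coloring* is a map $\sigma:T\to\Sigma$ whose level sets have $\mu$-null boundaries. Given colorings $\sigma_1,\dots,\sigma_D$, a *template* is a tuple

$$
y=(\lambda,\psi,\chi,\tau),\qquad \lambda\in(0,\infty)^D,\quad \psi,\chi\in T^\circ,\quad \tau\in[1,2].
$$

We represent $\psi$ and $\chi$ by vectors of real angles.

> **Construction of $s(y,M,k)$, for a large scale $M$.**
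>
> 1. Choose $m=M/\tau+o(M)$ so that $(1-m)\theta\in T^\circ$ tends to $\psi$ as $M\to\infty$.
> 2. Choose $N=\|\lambda\|_1m+o(M)$ so that $(N+1)\theta\in T^\circ$ tends to $\chi$.
> 3. Divide $\{1,\dots,N\}$ into $D$ consecutive blocks of lengths $\lambda_bm+o(M)$. For $j$ in block $b$, set $w_j=\sigma_b(j\theta)$.
> 4. For $k\le N$, return $r^m+w_1\cdots w_{N-k}$.

Steps 1 and 2 are possible because the orbit of $\theta$ visits each nonempty open subset of $T$ with bounded gaps. The choices in steps 1–3 depend only on $y$ and $M$.

### 4.2 Proof Overview of Theorem 4.1

The two lemmas in this section are proved in Appendix C.

#### Expanding the Model

A *letter* is a pair $\xi=(a,\phi)$ of a token and a phase. A *kernel family* $\kappa$ is a sequence of functions $\kappa_n(\xi_1,\dots,\xi_n;\psi,\chi;\omega)$, $n\ge0$. We require that, for some $\rho',A>0$, each $\kappa_n$ is holomorphic on $(\Sigma\times T_{\rho'})^n\times(T^\circ_{\rho'})^2\times W$ and satisfies

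$$
|\kappa_n|\le A^{n+1}n!.
$$

The family is *reduced* if $\kappa_n$ does not depend on the phase in a slot whenever the token in that slot is $r$.

For a string $w$ of length $N$ with $\chi=(N+1)\theta\in T^\circ$, put $\xi_j=(w_j,j\theta)$ and define

$$
S[\kappa](w)=\sum_{n\ge0}\varepsilon^n\sum_{1\le j_1<\dots<j_n\le N}\kappa_n(\xi_{j_1},\dots,\xi_{j_n};\psi,\chi;\cdot)\in\mathcal H(W).
$$

The term of order $n$ has norm at most $A(AN|\varepsilon|)^n$.

**Lemma 4.3 (Expansion).** *For each probe $g$ and each small enough complex neighborhood $W$ of $\Omega$, there are reduced kernel families $\kappa^0,\kappa^1,\dots$ with the following property. Let $\mathcal V_e\subset\mathcal H(W)$ be the closed span of the values of $\kappa^e$ at real phases, and let $\mathcal V$ be the closed span of all the $\mathcal V_e$.*

*For every $E$ there are $\delta,C>0$ such that the following holds. If $N+1\le\delta m$, $\varepsilon=1/m$, and $\psi=(1-m)\theta$ and $\chi=(N+1)\theta$ lie in $T^\circ$, then for every $w\in\Sigma^N$ the function*

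$$
g(r^m+w;\cdot)-\sum_{e\le E}\varepsilon^eS[\kappa^e](w)
$$

*belongs to $\mathcal V$ and has norm at most $C\varepsilon^{E+1}$.*

Reduction matters because a nonzero kernel such as $\cos\phi$ can average to zero on every long string. A nonzero reduced kernel is always detected by some colorings.

#### Bounding the Relative Error

For special weights, the first several terms of the expansion may vanish. Lemma 3.2 shows that finitely many terms and finitely many colorings control all weights at once.

**Lemma 4.4 (Relative Approximation).** *Given finitely many probes, there are colorings $\sigma_1,\dots,\sigma_D$, a box $Y$ of templates, and functions $\Gamma_g$ as in Lemma 3.3, such that for each $y\in Y$,*

$$
\big|g(s(y,M,k)+t;\omega)-\Gamma_g(y;\omega,1/M)\big|
\le\Big(o(1)+\frac{Ck}{M}\Big)\|\Gamma_g(\cdot;\omega,1/M)\|_Y .
$$

*Here $M\to\infty$, and the bound is uniform in $\omega\in\Omega$, $k\le N$ and $t\in\Sigma^k$.*

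#### Combining the Bounds

*Proof of Theorem 4.1.* Apply Lemma 3.3 to the functions $\Gamma_g$, obtaining $y_1,\dots,y_J$ and $c$. Put $M=C_0k$ and $s_j=s(y_j,M,k)$. Choose $C_0$ so large that, for all $k\ge1$ and all $j$, we have $1/M\le c$ and $N\ge k$, and the factor in Lemma 4.4 is at most $c\eta/3$. The strings have length $O(k)$.

Fix $\omega$ and an index $j$ that is not exceptional for $(\omega,1/M)$. Write $\Gamma=\Gamma_g(y_j;\omega,1/M)$. For all $t$,

$$
|g(s_j+t;\omega)-\Gamma|\le\tfrac{\eta}{3}|\Gamma|.
$$

So the deviation of $g$ is at most $\frac{2\eta}3|\Gamma|$, while $|g|\ge\frac23|\Gamma|$. This includes the case $\Gamma=0$. ∎

## 5 Optimality

Each example below has one layer and computes a scalar $g$. Two designated tokens have logits $g$ and $-g$, and any others have logit $0$. The model therefore resists $s$ whenever $g$ takes both signs as $t$ varies.

**Proposition 5.1 (Count and Length).** *For each $P\ge1$ there is a smooth architecture with $P$ parameters in $[-\pi,\pi]$ such that, for any $k$ and any $P$ strings, some model resists all of them. There is also a model that resists every string shorter than $k-1$.*

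*Proof.* Take $|\Sigma|=P+1$ and uniform attention. Give token $a$ the value $v_a$, where $v$ is the unit vector in $\mathbb R^{P+1}$ with spherical angles $\omega$. Let $g$ be the head output.

Given $s_1,\dots,s_P$, let $c_j$ be the expected vector of token counts of $s_j+t+q$ for uniform $t\in\Sigma^k$. Choose $v$ orthogonal to every $c_j$. Since $c_1$ has positive entries, $v$ has entries of both signs. So $g(s_j+t)$ is nonconstant in $t$ and has mean zero. It therefore takes both signs.

For the second claim, take two tokens with opposite values. If $|s|+1<k$, either constant free string decides the majority. ∎

These models also occur in the architecture of [1], with width four and $O(|\Sigma|)$ bounded weights. Choose orthonormal vectors $u_1,u_2,u_3$ orthogonal to the all-ones vector. Embed $a$ as $v_au_1+\sqrt{1-v_a^2}\,u_2$, so that layer normalization scales all tokens equally. Let the head write the mean $u_1$-coordinate to $u_3$, and read out that coordinate. The count is thus optimal up to a constant factor in the usual parametrization as well.

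In the next two propositions the tokens are $\pm1$, each token is its own value, and $\theta=1$.

**Proposition 5.2 (Weight Bound).** *Without a bound on the weights, one head can resist any finite list.*

*Proof.* At the last position $n$, give position $j$ the score $\beta\cos(n-1-j)$. Since $\pi$ is irrational, the unique maximum is at $j=n-1$. For large $\beta$, the head output has the sign of the last free token at every length occurring in the list. ∎

**Proposition 5.3 (Periodic and Random Strings).** *There is a two-head model with the following properties. For each $p$ and all large enough $k$, it resists every string of period $p$, whatever its length. As $k\to\infty$, it resists a uniformly random string of length $o(k^2)$ with probability tending to one.*

*Proof.* Let $g$ be the difference of the heads with scores $\cos(n-j)$ and $-\cos(n-j)$. By Lemma 2.3, both denominators equal $nI+O(1)$, where $I=\int\exp(\cos\phi)\,d\mu$. Hence

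$$
nI\,g=2\sum_{j\le n}x_j\sinh(\cos(n-j))+O(1).
$$

The free tokens can contribute $\pm2\sum_{i=1}^k|\sinh(\cos i)|=\pm\Theta(k)$.

The function $\sinh(\cos\phi)$ has mean zero. Applying Lemma 2.3 with frequency $p$ to each residue class shows that a string of period $p$ contributes $O_p(1)$. A random string contributes a term of mean zero and variance $O(|s|)$, so Chebyshev's inequality gives the last claim. ∎

## 6 Conclusion and Further Work

For smooth RoPE transformers with bounded weights, overwhelming strings can be fixed before training. On a suitable list, no choice of weights resists more strings than the model has parameters, and this count can be attained.

Three questions remain. The first is to bound the constant in Theorem 4.1 in terms of depth, width and weight size, since our proof obtains it from Noetherianity and compactness. The second is to allow a single mandatory BOS token in deep models, where the states along the initial run are no longer equal. The third is to allow ReLU activations at every depth.

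## Appendix A: Proof of Lemma 2.3

A character $\zeta$ of $T$ is specified by a character of the finite factor and a vector $\nu\in\mathbb Z^{d'}$. Extend a finite set of generators of the dual group to the ambient torus. This shows that $\zeta$ is the restriction of an ambient character whose frequency vector has size $O(1+\|\nu\|)$.

If $\zeta\ne1$, then $\zeta(\theta)\ne1$, because the orbit of $\theta$ is dense. By (1), $|\zeta(\theta)-1|^{-1}$ is at most polynomial in $1+\|\nu\|$. Also $|\hat f(\zeta)|\le\|f\|\exp(-\rho\|\nu\|_1)$. Therefore

$$
\mathcal Bf=\sum_{\zeta\ne1}\frac{\hat f(\zeta)}{\zeta(\theta)-1}\,\zeta
$$

converges uniformly on $T_{\rho'}$ and has norm $O(\|f\|)$. It satisfies $\mathcal Bf(\phi+\theta)-\mathcal Bf(\phi)=f(\phi)-\int f\,d\mu$, and the sum in the lemma telescopes. ∎

The formula also shows that $\mathcal B$ preserves holomorphic dependence on further variables.

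## Appendix B: Proofs for Section 3

We use two standard results.

**Division with bounds** [15, Chapter II, §§B and D]. The ring of holomorphic germs at a point is Noetherian. Moreover, let $f_1,\dots,f_l$ be holomorphic on $W$ and let $p_0\in W$. There are a neighborhood $W_0$ of $p_0$ and a constant $C$ with the following property. If the germ of $f\in\mathcal H(W)$ at $p_0$ lies in the ideal generated by the $f_i$, then $f=\sum a_if_i$ on $W_0$, with $a_i$ holomorphic and $|a_i|\le C\|f\|$.

**Dimension of definable sets** [13; 16, Chapter 4]. The structure $\mathbb R_{\rm an}$, generated by polynomials and analytic functions restricted to compact boxes, is o-minimal. Its definable sets have these properties:

- A projection does not increase dimension.
- A set fibered over a base of dimension $p$, with fibers of dimension at most $p'$, has dimension at most $p+p'$.
- A subset of $\mathbb R^a$ with empty interior has dimension less than $a$, and a set of dimension less than $a$ is null.
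- A nonempty set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$.

### B.1 Proof of Lemma 3.2

(a) At each $p_0\in\Omega'$, finitely many members of $\mathcal F$ generate the ideal generated by all its germs. Division with bounds gives the inequality near $p_0$ for every $f$ in the linear span. Take a finite cover of $\Omega'$. The inequality passes to norm limits.

(b) By Cauchy's estimates, $y\mapsto\Phi(y;\cdot)$ is holomorphic as a map into $\mathcal H(W)$. Suppose a bounded linear functional annihilates its values on $Y$. By the identity theorem, the functional annihilates all its values and derivatives on $\mathcal D$. The Hahn–Banach theorem gives the claim. ∎

### B.2 Proof of Lemma 3.3

We may assume $J>P$. By compactness, it suffices to treat $\omega$ near a fixed $\omega_0\in\Omega$. Write $p=(\omega,u)$ and $p_0=(\omega_0,0)$.

**Normalization.** Expand $\Gamma_g=\sum_\alpha\gamma_{g,\alpha}(p)y^\alpha$. Let $f_g$ be a finite vector of these coefficients that generates their ideal at $p_0$. Divide each coefficient by $f_g$ with bounds, and sum using Cauchy's estimates. This gives

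$$
\Gamma_g(y;p)=f_g(p)\cdot A_g(y;p),
$$

where $A_g$ is holomorphic on $\Delta\times W_0$ for a neighborhood $W_0$ of $p_0$. On a box $\Pi\subset W_0$ centered at $p_0$,

$$
C^{-1}|f_g(p)|\le\|\Gamma_g(\cdot;p)\|_Y\le C|f_g(p)|. \tag{2}
$$

The upper bound follows from the factorization. For the lower bound, the entries of $f_g$ lie in the closed span of $\{\Gamma_g(y;\cdot):y\in Y\}$ by Lemma 3.2(b), so Lemma 3.2(a) applies.

Put $v_g(p)=f_g(p)/|f_g(p)|$, with $v_g(p)=0$ if $f_g(p)=0$. Let $G$ be the graph of $(v_g)_g$ over $\Pi\cap\{u>0\}$. It is definable and has dimension $P+1$. Its closure $Z$ is compact. The set $Z_0=Z\cap\{u=0\}$ lies in $Z\setminus G$, so

$$
\dim Z_0\le P.
$$

For $z=(p,(v_g)_g)\in Z$, define

$$
H_z(y)=\prod_{g:\,v_g\ne0}v_g\cdot A_g(y;p).
$$

Each $|v_g|$ is $0$ or $1$, so $H$ is continuous on $Z\times Y$. It is also definable. By (2), every factor has $Y$-norm at least $C^{-1}$ for $z\in G$, and hence for all $z\in Z$. So $H_z$ is a nonzero analytic function, and its zero set in $Y$ has dimension at most $a-1$.

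**Dimension count.** The set

$$
\{(z,y_0,\dots,y_P)\in Z_0\times Y^{P+1}:H_z(y_0)=\dots=H_z(y_P)=0\}
$$

has dimension at most $P+(P+1)(a-1)=(P+1)a-1$. Its projection to $Y^{P+1}$ is therefore null. For almost every $(y_1,\dots,y_J)$, no $H_z$ with $z\in Z_0$ vanishes at $P+1$ of the points.

Fix such a tuple. The $(P+1)$-st smallest of the numbers $|H_z(y_j)|$ is continuous in $z$ and positive on $Z_0$. By compactness, it is at least some $c'>0$ on $Z\cap\{u\le c'\}$.

The factors of $H_z$ are uniformly bounded above. So for $z\in G$ with $u\le c'$, and for all but $P$ indices $j$, every factor has modulus at least some $c''>0$ at $y_j$. For those indices, $|\Gamma_g(y_j;p)|\ge c''|f_g(p)|$ for every $g$; this is trivial when $f_g(p)=0$. Now apply (2). ∎

## Appendix C: Proofs for Section 4

### C.1 A Holomorphic Extension of the Model

**Lemma C.1.** *For each probe $g$ there are $\rho,C>0$, a complex neighborhood $W$ of $\Omega$, and a function $G$ with the following properties. Its arguments are a sequence of letters $\xi_1,\dots,\xi_n$ of any length, complex masses $z_1,\dots,z_n$, and $\varepsilon,\psi,\chi,\omega$.*

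1. *$G$ is holomorphic and bounded by $C$, independently of $n$, when all phases lie in $T_\rho$, $\omega\in W$, $|\varepsilon|<\rho$ and $\sum|z_i|<\rho$.*
2. *Deleting a letter of mass zero does not change $G$.*
3. *In this domain, $G=g(r^m+w;\omega)$ when $\xi_j=(w_j,j\theta)$, $z_j=\varepsilon=1/m$, $\psi=(1-m)\theta$ and $\chi=(|w|+1)\theta$.*

*Proof.* Scores depend on positions only through their differences. We may therefore number the initial run $1-m,\dots,0$. In each layer, all positions of the run have the same state $h_*$. This follows by induction, because each head there averages equal values.

To define $G$, append the tokens of the suffix $q'$ as letters with phases $\chi,\chi+\theta,\dots$ and mass $\varepsilon$. Run the layers on all the letters, using the phase $\phi_j$ in place of $j\theta$. Replace each head output by

$$
V(h_*)+\frac{\sum_{i\le j}z_ie_{ji}\,(V(h_i)-V(h_*))}{Z_j+\sum_{i\le j}z_ie_{ji}}, \tag{3}
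$$

where

$$
Z_j=\int f_j\,d\mu+\varepsilon\big(\mathcal Bf_j(\theta)-\mathcal Bf_j(\psi)\big),
\qquad f_j(\phi)=\exp\langle R(\phi_j)Q(h_j),R(\phi)K(h_*)\rangle .
$$

The inner product is extended bilinearly. The function $f_j$ is entire, so we may use the operator $\mathcal B$ from $T_2$ to $T_1$. Let $G$ be the scalar output at the last letter.

Property 2 is immediate. Under the hypotheses of property 3, Lemma 2.3 gives $Z_j=\frac1m\sum_{i=1-m}^0f_j(i\theta)$. So (3) is then the true head output.

For property 1, define *reference states* by replacing every head output with $V(h_*)$. They depend only on the layer, the token and $\omega$, so they range over a compact set for $\omega\in\Omega$. Each map of the architecture extends holomorphically to a neighborhood of its compact set of reference arguments.

We claim that, by shrinking $\rho$ and $W$, we can make all states holomorphic and keep them within any prescribed distance of their reference states, uniformly in $n$. This holds for the embeddings. Suppose it holds at the input of a layer. Then the values, the $e_{ji}$ and the $\mathcal Bf_j$ are uniformly bounded. Also $Z_j$ is uniformly close to the integral of a positive real function that is bounded away from zero. The total mass is $O(\rho)$, so the denominator in (3) stays away from zero and the fraction is $O(\rho)$. Uniform continuity of $F$ gives the claim for the next layer. Property 1 follows. ∎

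### C.2 Proof of Lemma 4.3

**Expansion in iterated sums.** Write $G(\xi_I)$ for $G$ on the subsequence indexed by $I$, with all masses equal to $\varepsilon$. Define

$$
c_n(\xi_1,\dots,\xi_n)=\sum_{I\subset[n]}(-1)^{n-|I|}G(\xi_I).
$$

Möbius inversion gives $G(\xi_1,\dots,\xi_N)=\sum_{I\subset[N]}c_{|I|}(\xi_I)$.

The function $c_n$ is holomorphic and bounded by $2^nC$ for $|\varepsilon|<\rho/(n+1)$. With separate masses $z_i$, the alternating sum vanishes whenever some $z_i=0$, by property 2. It is therefore divisible by $z_1\cdots z_n$. Setting $z_i=\varepsilon$ and using Cauchy's estimates gives

$$
c_n=\sum_{e\ge0}\varepsilon^{n+e}c_n^e,\qquad |c_n^e|\le2^nC\Big(\frac{n+1}{\rho}\Big)^{n+e}.
$$

By Stirling's formula, $c^e=(c^e_n)_n$ is a kernel family for each $e$.

Suppose $(N+1)|\varepsilon|\le\delta\le\rho/2$. Truncating every $c_n$ after $e=E$ makes a total error of at most

$$
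\sum_{n\le N}\frac{N^n}{n!}\,2^{n+1}C\Big(\frac{(n+1)|\varepsilon|}{\rho}\Big)^{n+E+1}.
$$

For small $\delta$ this is $O(|\varepsilon|^{E+1})$, uniformly in $N$. Thus

$$
G=\sum_{e\le E}\varepsilon^eS[c^e](w)+O(|\varepsilon|^{E+1}). \tag{4}
$$

**Reduction.** For a function $f$ of one letter, put

$$
\mathsf Of(a,\phi)=f(r,\phi)-\int f(r,\cdot)\,d\mu,\qquad \mathsf Rf=f-\mathsf Of.
$$

These operators have norms at most $2$ and $3$. The function $\mathsf Rf$ is reduced. The function $\mathsf Of$ is independent of the token and has mean zero. Subscripts will indicate the slot on which an operator acts. Operators on different slots commute, and

$$
1=\mathsf R_1\cdots\mathsf R_n+\sum_{i=1}^n\mathsf R_1\cdots\mathsf R_{i-1}\mathsf O_i. \tag{5}
$$

Apply (5) to $\kappa_n$ inside $S[\kappa](w)$. The first term gives a reduced kernel family, which we call $\mathsf R\kappa$.

In the $i$-th remaining term, sum over $j_i$ first. It runs from $j_{i-1}+1$ to $j_{i+1}-1$, where $j_0=0$ and $j_{n+1}=N+1$. Let $\beta$ be the result of applying $\mathcal B$ in slot $i$ to this term. By Lemma 2.3, the sum equals

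$$
\beta(j_{i+1}\theta)-\beta(j_{i-1}\theta+\theta),
$$

even when the range is empty. This is a function of the other $n-1$ letters and of $\psi,\chi,\omega$.

Adding these functions over $i$ defines a kernel $\kappa'_{n-1}$. On a narrower strip, it is bounded by $Cn3^nA^{n+1}n!$. So $\kappa'$ is a kernel family, and

$$
S[\kappa](w)=S[\mathsf R\kappa](w)+\varepsilon S[\kappa'](w). \tag{6}
$$

Now define recursively

$$
\tilde\kappa^0=c^0,\qquad \kappa^e=\mathsf R\tilde\kappa^e,\qquad \tilde\kappa^{e+1}=c^{e+1}+(\tilde\kappa^e)'.
$$

By (6), the sum in (4) equals $\sum_{e\le E}\varepsilon^eS[\kappa^e](w)+\varepsilon^{E+1}S[(\tilde\kappa^E)'](w)$. After decreasing $\delta$, the last iterated sum is bounded. Together with property 3, this proves the norm estimate.

**Membership in $\mathcal V$.** Fix $w$ and $\psi$, and regard $\varepsilon$ as an independent variable. Each $S[\kappa^e](w)$ is a polynomial in $\varepsilon$ with coefficients in $\mathcal V_e$. The estimate just proved holds for every $E$ as $\varepsilon\to0$. Hence every Taylor coefficient of $G$ in $\varepsilon$ lies in $\mathcal V$.

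The Taylor series converges in $\mathcal H(W)$ for $|\varepsilon|<\rho/(N+1)$, and in particular at $\varepsilon=1/m$. So $g(r^m+w;\cdot)$ lies in $\mathcal V$, and so does the remainder. ∎

### C.3 Proof of Lemma 4.4

Use one neighborhood $W$ for all probes. We omit the index $g$.

**Choosing the order.** Apply Lemma 3.2(a) to the values of all the $\kappa^e$ at real phases. The finitely many selected values come from families with $e\le E$, for some $E$. Take one $E$ for all probes, and common constants $A,\rho'$ for the families with $e\le E$.

**Choosing the colorings.** For a coloring $\sigma$, let $\pi_\sigma$ be the law of $(\sigma(\phi),\phi)$ under $\mu$. A *moment* of $\kappa^e$ is a function

$$
\int\kappa_n^e(\xi_1,\dots,\xi_n;\psi,\chi;\cdot)\,d\pi_{\sigma_1}(\xi_1)\cdots d\pi_{\sigma_n}(\xi_n)\in\mathcal V_e,
$$

for any $n\ge0$, any colorings and any $\psi,\chi\in T^\circ$.

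We claim that the moments span a dense subspace of $\mathcal V_e$. First let $f$ be a continuous reduced scalar function of one letter, with $\int f\,d\pi_\sigma=0$ for all $\sigma$. The coloring $\sigma\equiv r$ shows that the constant $f(r,\cdot)$ is zero. The coloring equal to $a$ on a small ball and to $r$ elsewhere then shows that $f(a,\cdot)$ integrates to zero on that ball. Hence $f=0$.

Now suppose a bounded linear functional annihilates all moments. Applying it to $\kappa^e_n$ gives a continuous reduced scalar kernel whose moments vanish. The one-letter argument, used slot by slot, shows that this kernel is zero. The Hahn–Banach theorem proves the claim.

For each probe and each $e\le E$, apply Lemma 3.2(a) to the moments. This selects finitely many moments. Concatenate their sequences of colorings into one sequence $\sigma_1,\dots,\sigma_D$, adding an arbitrary coloring if it is empty.

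**The limiting functions.** For $x=(\lambda,\psi,\chi)$, define

$$
\Lambda_e(x;\cdot)=\sum_{n\ge0}\ \sum_{n_1+\dots+n_D=n}\Big(\prod_{b}\frac{\lambda_b^{n_b}}{n_b!}\Big)
\int\kappa^e_n\;d\big(\pi_{\sigma_1}^{\otimes n_1}\otimes\dots\otimes\pi_{\sigma_D}^{\otimes n_D}\big).
$$

The term of order $n$ has norm at most $A(A\|\lambda\|_1)^n$. So $\Lambda_e$ is bounded and holomorphic on the connected domain

$$
\mathcal D=\{\|\lambda\|_1<1/(2A),\ \|\mathrm{Im}\,\psi\|_\infty<\rho',\ \|\mathrm{Im}\,\chi\|_\infty<\rho'\}.
$$

For real $x\in\mathcal D$, it lies in $\mathcal V_e$.

Let $X=[\delta_0,2\delta_0]^{D+2d'}$. Choose $\delta_0$ so small that the polydisc of radius $3\delta_0$ lies in $\mathcal D$ and $2D\delta_0<\delta/2$, with $\delta$ from Lemma 4.3. Put

$$
\nu_e(\omega)=\max_{x\in X}|\Lambda_e(x;\omega)|.
$$

Each selected moment is a Taylor coefficient of $\Lambda_e$ in $\lambda$, at some real $(\psi,\chi)$, with all $n_b\in\{0,1\}$. By both parts of Lemma 3.2, its modulus at $\omega\in\Omega$ is at most $C\nu_e(\omega)$. The choices of the moments and of $E$ now give, for $\omega\in\Omega$,

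$$
|f(\omega)|\le C\|f\|\,\nu_e(\omega)\qquad(f\in\mathcal V_e,\ e\le E), \tag{7}
$$

$$
|f(\omega)|\le C\|f\|\sum_{e\le E}\nu_e(\omega)\qquad(f\in\mathcal V). \tag{8}
$$

Set $Y=X\times[1,2]$ and

$$
\Gamma(x,\tau;\omega,u)=\sum_{e\le E}(\tau u)^e\Lambda_e(x;\omega).
$$

This function satisfies the hypotheses of Lemma 3.3. The coefficients of a polynomial of degree at most $E$ in $\tau$ are bounded by a constant times its maximum on $[1,2]$. Hence, for $u>0$,

$$
\sum_{e\le E}u^e\nu_e(\omega)\le C\|\Gamma(\cdot;\omega,u)\|_Y. \tag{9}
$$

**Convergence.** Fix $y=(x,\tau)\in Y$, and let $m,N,w$ be as in the construction. For large $M$ we have $N+1\le\delta m$ and $AN/m\le1/2$.

By Weyl's equidistribution theorem, the letters in a long interval of block $b$ have empirical law tending to $\pi_{\sigma_b}$. The convergence is uniform in the location of the interval.

Fix $n$ and cut each block into $l$ nearly equal intervals. The $n$-tuples with two indices in the same interval form a fraction $O_n(1/l)$ of all tuples. On each product of distinct intervals, the empirical law tends to the product law. Also $(1-m)\theta$ and $(N+1)\theta$ tend to the phases of the template.

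Letting $M\to\infty$ and then $l\to\infty$ shows that the term of order $n$ in $S[\kappa^e](w)$ tends to the corresponding term of $\Lambda_e(x;\cdot)$. The convergence is in norm, because $\kappa^e_n$ is a continuous $\mathcal H(W)$-valued function on the compact set of real arguments. The terms are bounded by $A2^{-n}$, so the whole sum converges.

Let $w'$ be $w$ with its last $k$ tokens replaced by $t$. Then $r^m+w'=s(y,M,k)+t$. The replacement affects at most $kN^{n-1}/(n-1)!$ tuples of order $n$. Therefore

$$
\|S[\kappa^e](w')-S[\kappa^e](w)\|\le\frac{2A^2k}{m}\sum_{n\ge1}n\Big(\frac{AN}{m}\Big)^{n-1}\le\frac{Ck}{M}.
$$

Thus $S[\kappa^e](w')-\Lambda_e(x;\cdot)$ lies in $\mathcal V_e$ and has norm at most $o(1)+Ck/M$. Apply (7) to these differences. By (8), the remainder in Lemma 4.3 has modulus at most $CM^{-E-1}\sum_{e\le E}\nu_e(\omega)$. Since $1/m=(1+o(1))\tau/M$, we obtain

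$$
|g(r^m+w';\omega)-\Gamma(y;\omega,1/M)|
\le\Big(o(1)+\frac{Ck}{M}\Big)\sum_{e\le E}M^{-e}\nu_e(\omega).
$$

Inequality (9) completes the proof. ∎

### C.4 Proof of Corollary 4.2

Take as probes all logit differences with suffix $q+v$, for all strings $v$ of length less than $H$. Apply Theorem 4.1 with $\eta=1/2$. For a nonexceptional string, the signs of all these differences are independent of $t$. By induction on the generation step, so are the first $H$ greedy tokens.

In the block of [1], the MLP runs in parallel with attention. The first block's MLP therefore acts on embeddings, and its activation pattern for each token depends only on $\omega$. The last block's MLP affects the output only at the last position.

With one or two blocks, there are finitely many choices for these patterns. For each choice, replace every relevant ReLU by zero or the identity accordingly. This gives a smooth architecture with the same parameters, after storing the token's one-hot code in extra coordinates. Take as probes the logit differences and the last block's preactivations in all these architectures.

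Fix $\omega$ and a nonexceptional string. The first block's patterns are fixed by $\omega$. The preactivation probes show that the last block's pattern is independent of $t$. So, for each suffix, one of the smooth architectures computes the true logits for every $t$, and its logit differences have constant signs.

Finally, a one-layer model evaluates attention only at the last position, and its keys and values depend only on tokens. A given prefix then contributes finitely many further terms to (3), with mass $\varepsilon$ and phases $\psi-\theta,\psi-2\theta,\dots$. Lemma C.1 holds with this change, and the rest of the proof uses the model only through that lemma. ∎
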